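# A sharp threshold for testing counting distributions of integer-valued autoregressive models near a unit root

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thinning operator of an integer-valued autoregressive model is specified by the distributions of its counting sequences. Goto and Fujimori tested their mean–variance relationship. We determine how long a series must be for the distributions themselves to be testable. We treat stationary models of any fixed order whose counting and disturbance distributions have a uniformly bounded exponential moment and masses at 0 and 1 bounded below. The distance $\delta$ to the unit root may shrink with the sample size $n$, subject to $\delta\ge n^{-\gamma}$ for a fixed $\gamma<1$. For any null hypothesis in this class, and alternatives bounded away from it, we give an explicit necessary and sufficient condition for a consistent test to exist. A single test is consistent whenever the condition holds. At interior points of the class, the counting distributions can be estimated consistently if and only if $n\delta^{\vartheta}\to\infty$, where $\vartheta$ is an explicit function of the means and variances. At such points we also find the optimal rate for every cumulant.

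## 1. Introduction

The integer-valued autoregressive (INAR) model of McKenzie (1985) and Al-Osh and Alzaid (1987) replaces multiplication by a random sum of Bernoulli variables. Latour (1997) allowed these variables, the counting sequences, to have any distribution on the non-negative integers. Poisson, geometric and linear fractional choices are now common; see Aly and Bouzar (2019).

Goto and Fujimori (2023) asked whether the choice can be checked from the data. They posed the hypothesis that the counting sequences follow target distributions, and tested a consequence of it, the relationship between mean and variance. They point out that alternatives with the same two moments escape their test. Their theory concerns a fixed model, and they report some over-rejection near the boundary of the stationary region.

In this paper we study their original hypothesis, allowing the model to approach that boundary. Let $\delta$ be one minus the sum of the autoregressive coefficients. A typical observation is a sum of about $1/\delta$ counting variables, so it says little about their higher cumulants. The series also makes rare excursions to zero, where a single counting variable can be seen against the disturbance. The fraction of time spent there is of order $\delta^\vartheta$, with $\vartheta$ given in (2.3). We show that these two sources account for all the information in the series, up to constants. Under Assumption 2.1 we prove the following.

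- For any null hypothesis, one test detects every sequence of alternatives bounded away from the null that any test can detect. It uses neither $\delta$ nor $\vartheta$, and the detectable sequences are described explicitly (Theorem 3.2).
- One estimator attains the optimal rates, at interior points, for the distributions and for their cumulants up to any fixed order. The distributions are consistently estimable exactly when $n\delta^\vartheta\to\infty$ (Theorem 3.3).

For illustration, take an interior first-order model with $\delta=n^{-\alpha}$, $0<\alpha<1$, and fixed $\vartheta$. If $\alpha\vartheta>1$, the $k$th cumulant of the counting distribution is consistently estimable exactly when $k<2+1/\alpha$. Thus cumulants become visible one at a time as $\alpha$ decreases. When $\alpha$ falls below $1/\vartheta$, the whole distribution becomes visible at once.

Among related works, Drost, van den Akker and Werker (2009) and Faymonville, Jentsch and Weiß (2024) leave the disturbance unspecified, in a fixed stationary model with binomial thinning. The idea that the central limit theorem hides an offspring distribution goes back to Lockhart (1982). Wei and Winnicki (1990), Winnicki (1991) and Braunsteins, Hautphenne and Kerlidis (2025) proved further non-existence results for consistent estimators in fixed explosive or critical processes.

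Our regime includes the moderate deviations from a unit root of Phillips and Magdalinos (2007), on the stationary side. In that regime Anne, Lu, Yu and Zhou (2026) derive the least squares theory for the two mean parameters of first-order models. Lu and Ispány (2026) treat the mean parameters of the unit-root INAR(2) model. To our knowledge, the threshold $n\delta^\vartheta$, the rates for higher cumulants and the optimal test are new.

Section 2 defines the model and the test statistic. Section 3 gives the main results, and Section 4 applies them to common operators. Appendix A states the two bounds on which the results rest, and Appendices B and C prove them.

## 2. Preliminary

We observe $Z_{1-p},\dots,Z_n$ from the stationary solution of
$$Z_t=\sum_{i=1}^p\sum_{j=1}^{Z_{t-i}}W_{i,t,j}+\epsilon_t. \tag{2.1}$$
The variables $W_{i,t,j}\sim F_i$ and $\epsilon_t\sim F_0$ are independent. Write $F=(F_1,\dots,F_p,F_0)$, and let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $F_i$. The stationary solution exists when $\delta:=1-\sum_{i=1}^p\mu_i>0$ (Latour, 1997).

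**Assumption 2.1.** Fix $a,A,b>0$ and $\gamma\in(0,1)$. Let $\mathcal D$ be the set of distributions $G$ on the non-negative integers with
$$\sum_je^{aj}G(j)\le A,\qquad G(0)\ge b,\qquad G(1)\ge b. \tag{2.2}$$
The model belongs to $\mathcal M_n:=\{F\in\mathcal D^{p+1}:\delta\ge n^{-\gamma}\}$.

We test $H_0:F\in\mathcal H_n$, where $\mathcal H_n$ is any non-empty subset of $\mathcal M_n$. Typically $\mathcal H_n$ restricts $F_1,\dots,F_p$ to a parametric family and leaves $F_0$ free.

Define
$$\vartheta:=\frac{2\mu_0\beta}{\sigma^2},\qquad \beta:=\sum_{i=1}^pi\mu_i,\qquad\sigma^2:=\sum_{i=1}^p\sigma_i^2. \tag{2.3}$$
For binomial thinning at the unit root, $2\vartheta$ is the dimension of the squared Bessel limit of Barczy, Ispány and Pap (2011). Since $\mu_i\ge b$ and $\sigma_i^2\ge b/2$, the number $\vartheta$ is bounded and bounded away from zero. Fix any integer $K\ge2+\sup\vartheta$, the supremum being over $\bigcup_n\mathcal M_n$. Unless a particular sequence of models is specified, the constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $p,a,A,b,\gamma,K$.

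For integers $-1\le r\le K$, put
$$w_r:=\delta^\vartheta\sum_{1\le j\le1/\delta}j^{\vartheta-r-1}.$$
Then $w_{-1}\asymp1/\delta$ and $w_0\asymp1$. For fixed $\vartheta$, the order of $w_r$ is $\delta^{\min(r,\vartheta)}$ if $r\ne\vartheta$, and $\delta^r\log(e/\delta)$ if $r=\vartheta$. Directly from the definition,
$$\delta^\vartheta\le w_{r+1}\le w_r\le w_{r+1}/\delta,\qquad w_r^2\le w_{r-1}w_{r+1},\qquad w_{K-1}\asymp w_K\asymp\delta^\vartheta. \tag{2.4}$$

For $v=(v_1,\dots,v_p,v_0)^\top$, write $v_\bullet=(v_1,\dots,v_p)^\top$, $\bar v=v_1+\dots+v_p$ and
$$[v]_k^2:=w_{k-2}\bar v^2+w_{k-1}|v_\bullet|^2+w_kv_0^2.$$
Let $\kappa_k(F)\in\mathbb R^{p+1}$ list the $k$th cumulants of the components of $F$, and let $d(F,F'):=\sum_{i,j}|F_i(j)-F_i'(j)|$. The quantity that governs the problem is
$$\rho(F,F')^2:=\sum_{k=1}^K[\kappa_k(F)-\kappa_k(F')]_k^2+\delta^\vartheta d(F,F')^2, \tag{2.5}$$
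where $\delta$, $\vartheta$ and $w_r$ are evaluated at $F$.

We now define the test statistic. Put
$$Y_t:=(Z_t,\dots,Z_{t-p+1})^\top,\qquad X_t:=(Y_t^\top,1)^\top,\qquad N_t:=1+Z_t+\dots+Z_{t-p+1}.$$
Given $Y_t=y$, the law of $Z_{t+1}$ is $\Pi_y:=F_1^{*y_1}*\dots*F_p^{*y_p}*F_0$. Its $k$th cumulant is $\kappa_k(F)^\top X_t$.

Define the Appell polynomials $H_k$ by the formal identity
$$\exp\Big(uz-\sum_{j\ge1}\frac{c_ju^j}{j!}\Big)=\sum_{k\ge0}H_k(z;c_1,\dots,c_k)\frac{u^k}{k!}.$$
For example, $H_1=z-c_1$ and $H_2=(z-c_1)^2-c_2$. The last argument enters $H_k$ only through the term $-c_k$. Also, $H_k(Z;c_1,\dots,c_k)$ has mean zero when the $c_j$ are the cumulants of $Z$. For $k=1,\dots,K$ in turn, let $\hat\kappa_k$ minimize
$$|v|^2+\sum_{t=0}^{n-1}N_t^{-k}H_k\big(Z_{t+1};\hat\kappa_1^\top X_t,\dots,\hat\kappa_{k-1}^\top X_t,v^\top X_t\big)^2.$$
This is a linear ridge regression with Gram matrix $V_k:=I+\sum_{t=0}^{n-1}N_t^{-k}X_tX_t^\top$. For $k=1,2$, the weights are of the type used by Wei and Winnicki (1990) and Winnicki (1991).

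Let $e_0=0$, and let $e_1,\dots,e_p$ be the unit vectors of $\mathbb R^p$. Let $\nu_i$ be the number of times $0\le t<n$ with $Y_t=e_i$. Let $\hat\Pi_i$ be the empirical law of $Z_{t+1}$ at those times, taken to be zero if $\nu_i=0$. With $\|G\|_*:=\sum_je^{aj/4}|G(j)|$, set
$$Q_n(F'):=\sum_{k=1}^K\{\hat\kappa_k-\kappa_k(F')\}^\top V_k\{\hat\kappa_k-\kappa_k(F')\}+\sum_{i=0}^p\nu_i\|\hat\Pi_i-\Pi'_{e_i}\|_*^2,$$
where $\Pi'$ belongs to $F'$. Our test statistic and estimator are
$$T_n:=\inf_{F'\in\mathcal H_n}Q_n(F'),\qquad\hat F_n\in\mathop{\rm arg\,min}_{F'\in\mathcal D^{p+1}}Q_n(F').$$
The minimum exists because $\mathcal D$ is compact and $Q_n$ is continuous for $\|\cdot\|_*$.

**Remark 2.1.** Assumption 2.1 allows Poisson and geometric thinning of every order, and binomial thinning of order $p\ge2$, to approach the unit root. It keeps first-order binomial thinning away from the unit root, where that counting distribution degenerates. It also excludes the case $\delta=O(1/n)$.

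## 3. Main results

### 3.1. Size and optimality of the test

**Theorem 3.1.** *Under Assumption 2.1, for each $\phi\in(0,1)$ there is a finite $c_\phi$, depending only on $\phi,p,a,A,b,\gamma,K$, such that for every $n$ and every $\mathcal H_n$,*
$$\sup_{F\in\mathcal H_n}{\rm P}_F(T_n>c_\phi)\le\phi.$$

*Proof.* If $F\in\mathcal H_n$, then $T_n\le Q_n(F)$, which is uniformly tight by Theorem A.1. ∎

Call a sequence $F^n\in\mathcal M_n$ *separated* if $\liminf_n\inf_{F'\in\mathcal H_n}d(F^n,F')>0$. Call it *detectable* if there are tests whose size over $\mathcal H_n$ tends to zero and whose power at $F^n$ tends to one.

**Theorem 3.2.** *Under Assumption 2.1, the following are equivalent for every separated sequence $F^n$.*

(a) *The sequence is detectable.*

(b) $n\inf_{F'\in\mathcal H_n}\rho(F^n,F')^2\to\infty$.

(c) *$T_n\to\infty$ in probability under $F^n$.*

*Under (c), the power of the test in Theorem 3.1 tends to one at every level. The implications (b) ⇒ (c) ⇒ (a) hold without separation.*

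*Proof.* By Theorem A.1, $n\inf_{F'\in\mathcal H_n}\rho(F^n,F')^2\le O_{\rm P}(1)(1+T_n)$. So (b) implies (c).

Under (c), choose $c_n\to\infty$ so slowly that ${\rm P}_{F^n}(T_n>c_n)\to1$. The size of this test tends to zero by Theorem 3.1, which gives (a).

If (b) fails, then along a subsequence there are $F'^n\in\mathcal H_n$ with $n\rho(F^n,F'^n)^2$ bounded. By separation, $n\rho_+(F^n,F'^n)^2$ is also bounded, where $\rho_+$ is defined in Appendix A. By Theorem A.2, the sum of the two error probabilities of any test stays away from zero along this subsequence. So (a) fails. ∎

**Remark 3.1.** We do not compute a numerical value for $c_\phi$. The same proof shows that any critical values $c_n\to\infty$ give vanishing size, and power tending to one when the quantity in (b) grows faster than $c_n$.

### 3.2. Optimal rates of the estimators

Call a sequence of distributions *interior* if, for some $c>0$, every member $G$ satisfies (2.2) with $A-c$ and $b+c$ in place of $A$ and $b$, and has $G(j)\ge c$ for $j\le K+1$. Associate a weight $w$ with each target as follows, where $1\le k\le K$.

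| Target | $w$ |
|---|---|
| Sum of the $k$th cumulants of $F_1,\dots,F_p$ | $w_{k-2}$ |
| The $k$th cumulant of one of $F_1,\dots,F_p$, when $p\ge2$ | $w_{k-1}$ |
| The $k$th cumulant of $F_0$ | $w_k$ |
| Any one of $F_0,\dots,F_p$, in total variation | $\delta^\vartheta$ |

**Theorem 3.3.** *Let $F^n\in\mathcal M_n$, fix a target, and put $r_n:=\min\{1,(nw)^{-1/2}\}$, evaluated at $F^n$.*

(i) *The error of $\hat F_n$ for this target is $O_{\rm P}(r_n)$ under $F^n$.*

(ii) *If the components of $F^n$ are interior, there are $c>0$ and $F'^n\in\mathcal M_n$, with $r_n$ of the same order, such that every estimator satisfies*
$$\liminf_n\max_{F\in\{F^n,F'^n\}}{\rm P}_F(\text{error}\ge cr_n)>0.$$

*Proof.* Since $Q_n(\hat F_n)\le Q_n(F^n)$, Theorem A.1 gives $n\rho(F^n,\hat F_n)^2=O_{\rm P}(1)$. All targets are bounded on $\mathcal D^{p+1}$, so (i) follows.

For (ii), moments are polynomials in cumulants, and the Vandermonde matrix on $\{0,\dots,K\}$ is invertible. Hence, by changing the masses on this set by $O(|t|)$, we can shift one cumulant by $t$ and keep the others up to order $K$. For small $|t|$ the new distribution is in $\mathcal D$, and its log-ratio to the old one is $O(|t|)$.

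Take $t=c'r_n$ with $c'>0$ small. For the four targets, respectively:

1. shift the $k$th cumulant of $F_1$ by $-t$;
2. shift that of the chosen counting distribution by $t$, and that of another by $-t$;
3. shift that of $F_0$ by $t$;
4. add $t(-1)^j\binom{K+1}{j}$ to the mass at $j=0,\dots,K+1$, which preserves the total mass and the first $K$ moments.

None of these changes decreases $\delta$. By (2.4), each gives $n\rho_+^2=O(nwt^2)=O(1)$, and each moves the target by at least $t$. An estimator with error below $t/2$ identifies the true model, so Theorem A.2 gives the lower bound.

Finally, $\delta$ or $\vartheta$ changes only in cases where $w\gtrsim\delta$, so that $t=O(n^{-(1-\gamma)/2})$ and $\vartheta$ moves by $o(1/\log n)$. The gap $\delta$ changes only when $t\asymp(\delta/n)^{1/2}=o(\delta)$. Thus $r_n$ keeps its order. ∎

**Remark 3.2.** The test of Goto and Fujimori uses an estimator of the disturbance variance. At interior points, that variance is consistently estimable exactly when $nw_2\to\infty$. For fixed $\vartheta>2$, this means $n\delta^2\to\infty$.

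## 4. Application to common operators

Let $\mathcal P\subset\mathcal D$ be closed, and let $\mathcal H_n:=\{F\in\mathcal M_n:F_1,\dots,F_p\in\mathcal P\}$. The disturbance is unspecified.

**Corollary 4.1.** *Suppose that Assumption 2.1 holds.*

(i) *Every separated sequence with $n\delta^\vartheta\to\infty$ is detected by $T_n$.*

(ii) *Suppose that the members of $\mathcal P$ are determined by their mean and variance, as for Poisson, geometric and linear fractional thinning. Take a null sequence with interior $F_1$ and $n\delta^\vartheta=O(1)$. Then some separated sequence with the same $\delta$ and $\vartheta$ is not detectable.*

(iii) *If $\mathcal P$ consists of Bernoulli distributions, then $T_n$ detects every sequence with $\sqrt n\sum_{i=1}^p{\rm P}(W_{i,t,j}\ge2)\to\infty$.*

*Proof.* Part (i) follows from (2.5) and Theorem 3.2.

For (ii), apply the fourth perturbation above to $F_1$, with a fixed small $t$. By Theorem A.2, the resulting sequence is not detectable. If it were not separated, compactness would give two distinct members of $\mathcal P$ with the same mean and variance.

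For (iii), put $\Phi(F):=\sum_{i=1}^p(\sigma_i^2+\mu_i^2-\mu_i)$. It vanishes on $\mathcal H_n$ and is always at least $2\sum_i{\rm P}(W_{i,t,j}\ge2)$. Since $w_0\asymp1$, we have $|\Phi(F)-\Phi(F')|\lesssim\rho(F,F')$. Hence condition (b) holds. ∎

**Example 4.1.** Let $p=1$, let $\mathcal P$ be the Poisson distributions in $\mathcal D$, and fix $F_0$. Under the alternative, a counting variable is the number of fixed points of a uniform random permutation of $m\ge3$ objects, each point being kept with probability $\mu_1=1-\delta\to1$. Take $A$ large, $b$ small and $K>m$.

The factorial moments are $\mu_1^j$ for $j\le m$ and zero afterwards. Hence the first $m$ cumulants equal $\mu_1$, the next equals $\mu_1-\mu_1^{m+1}$, and $\vartheta=2\mu_0$. The sequence is separated because it has no mass at $m+1$.

The infimum of $\rho^2$ over the null has order $w_{m-1}$. The upper bound comes from the Poisson distribution with mean $\mu_1$. The lower bound holds because the first and $(m+1)$th cumulants of every Poisson distribution agree. Therefore, for $\delta\ge n^{-\gamma}$, the alternative is detectable if and only if
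$$\begin{cases}n\delta^{m-1}\to\infty,&m-1<2\mu_0,\\ n\delta^{m-1}\log(1/\delta)\to\infty,&m-1=2\mu_0,\\ n\delta^{2\mu_0}\to\infty,&m-1>2\mu_0.\end{cases}$$

## Appendix A. General bounds and properties of the process

Put
$$\eta:=\min\Big\{1,\ \sup_{i,j}\big|\log\{F_i(j)/F'_i(j)\}\big|\Big\},$$
with $0/0=1$. Define $\rho_+(F,F')$ by (2.5) with $\eta$ in place of $d(F,F')$.

**Theorem A.1.** *Under ${\rm P}_F$, the variables*
$$Q_n(F)\qquad\text{and}\qquad\sup_{F'\in\mathcal D^{p+1}}\frac{n\rho(F,F')^2}{1+Q_n(F')}$$
*are tight, uniformly over $n$ and $F\in\mathcal M_n$.*

**Theorem A.2.** *Let $F^n,F'^n\in\mathcal M_n$, and let ${\rm TV}_n$ be the total variation distance between the two laws of the sample. If $n\rho_+(F^n,F'^n)^2\to0$, then ${\rm TV}_n\to0$. If $n\rho_+(F^n,F'^n)^2$ is bounded, then $\limsup_n{\rm TV}_n<1$. The same holds along subsequences.*

Below, asymptotic statements refer to an arbitrary sequence or subsequence of models in $\mathcal M_n$. We write ${\rm P}_y$ for the chain started at $Y_0=y$, $\pi$ for its stationary law, and $\mathcal F_t$ for the past up to time $t$. Put $M_t:=Z_t-{\rm E}(Z_t\mid\mathcal F_{t-1})$. Conditionally, $M_t$ is a sum of $N_{t-1}$ independent centered variables. By Rosenthal's inequality, for each fixed $m\ge2$,
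$${\rm E}(M_t^2\mid\mathcal F_{t-1})\asymp N_{t-1},\qquad{\rm E}(|M_t|^m\mid\mathcal F_{t-1})\lesssim N_{t-1}^{m/2}. \tag{A.1}$$

The first lemma is a stationary, order-$p$ counterpart of known estimates for critical processes; see Li and Zhang (2020) and the references there.

**Lemma A.1.** *For real $j\ge1$ and integers $t\ge1$,*
$${\rm P}(N_0\le j)\asymp\min(1,j\delta)^\vartheta,\qquad\sup_y{\rm P}_y(N_t\le j)\lesssim\{j(\delta+1/t)\}^\vartheta.$$
*Moreover, ${\rm E}N_0^{-r}\asymp w_r$ for $-1\le r\le K$.*

*Proof.* Put $\psi_i(x):=-\log\sum_je^{-xj}F_i(j)$ for $0\le x\le\infty$. By (2.2), $\psi_i(x)\asymp\min(x,1)$ and $0\le\psi_i'\le\mu_i$. On $[0,p\log(1/b)]$ we also have $-\psi_i''\asymp1$ and $\psi_i'''=O(1)$. With $\lambda:=\sigma^2/(2\beta)$, it follows on this interval that
$$\chi(x):=x-\sum_{i=1}^p\psi_i(x)=x\{\delta+\lambda\beta x+O(x^2)\},\qquad\chi(x)\asymp x(\delta+x).$$

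Fix $u\in(0,\infty]$ and write $\bar u=\min(u,1)$. Let $x_t=u$ for $t\le0$, and $x_t=\sum_{i=1}^p\psi_i(x_{t-i})$ for $t\ge1$. By induction $x_t$ is non-increasing, and $x_1\le p\log(1/b)$. Set
$$v^{(t)}_i:=\sum_{j=i}^p\psi_j(x_{t+i-j}),\qquad 1\le i\le p.$$
Then $v_i^{(0)}\asymp\bar u$, $v_1^{(t)}=x_{t+1}$ and $v_i^{(t+1)}=\psi_i(x_{t+1})+v^{(t)}_{i+1}$, where $v^{(t)}_{p+1}=0$. Conditioning one step at a time gives
$${\rm E}_y\exp(-v^{(0)\top}Y_t)=\exp\Big(-\sum_{s=1}^t\psi_0(x_s)-v^{(t)\top}y\Big). \tag{A.2}$$

Let $S_t:=\sum_iv_i^{(t)}=\sum_{j=1}^p\sum_{l=0}^{j-1}\psi_j(x_{t-l})$. For $t\ge1$,
$$S_{t-1}-S_t=\chi(x_t),\qquad x_t\lesssim\psi_1(x_t)\le S_t\le S_{t-1}\le px_t.$$
Hence $\sum_{t\ge1}x_t^2\lesssim1$ and $1/S_t-1/S_{t-1}\gtrsim1$, so $S_t\lesssim1/t$. For $t\ge p$ we have $|S_t-\beta x_t|\lesssim x_t^2+x_{t-p+1}-x_t$. Telescoping gives $\sum_{t\ge1}|S_t-\beta x_t|\lesssim1$. Now
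$$\log\frac{\delta+\lambda S_{t-1}}{\delta+\lambda S_t}=\log\Big(1+\frac{\lambda\chi(x_t)}{\delta+\lambda S_t}\Big)=\lambda x_t+O(|S_t-\beta x_t|+x_t^2).$$
Since $\psi_0(x)=\mu_0x+O(x^2)$ and $\mu_0=\vartheta\lambda$, summation yields
$$\sum_{s=1}^t\psi_0(x_s)=\vartheta\log\frac{\delta+\lambda S_0}{\delta+\lambda S_t}+O(1).$$
Insert this in (A.2), letting $t\to\infty$ in the stationary case. We obtain
$${\rm E}e^{-v^{(0)\top}Y_0}\asymp(1+\bar u/\delta)^{-\vartheta},\qquad{\rm E}_ye^{-v^{(0)\top}Y_t}\lesssim\{(\delta+1/t)/\bar u\}^\vartheta. \tag{A.3}$$
Markov's inequality with $u=1/j$ gives both upper bounds.

For $u=\infty$ we have ${\rm P}_y(Y_p=0)=F_0(0)^pe^{-v^{(0)\top}y}$. Thus $\pi(0)\asymp\delta^\vartheta$, which proves the lower bound for bounded $j$. For an integer $j$ with $L\le j\le1/\delta$, take $u=L/j$. The first expectation in (A.3) is at least $c(j\delta/L)^\vartheta$. By the upper bound, the event $\{N_0>j\}$ contributes at most
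$$C(j\delta)^\vartheta\sum_{m\ge0}2^{m\vartheta}e^{-cL2^m}.$$
For a large constant $L$, this is less than half of that lower bound. Hence ${\rm P}(N_0\le j)\gtrsim(j\delta)^\vartheta$. Other values of $j$ follow by monotonicity.

Summation by parts gives the moment bound for $r\ge1$. The case $r=0$ is trivial, and ${\rm E}N_0=1+p\mu_0/\delta$. ∎

Put $\tau:=\lceil\delta^{-1}\log^2n\rceil=o(n)$ and $\Gamma_r:=\sum_{t=0}^{n-1}N_t^{-r}$.

**Lemma A.2.** (i) *The total variation distance ${\rm mix}_t(y)$ between ${\rm P}_y(Y_t\in\cdot)$ and $\pi$ is at most $C(|y|+1/\delta)e^{-\delta t/p}$.*

(ii) *If $0\le r\le K$, $nw_r\to\infty$ and $0\le f(Y_t)\le N_t^{-r}$, then*
$$\sum_{t<n}f(Y_t)=n{\rm E}f(Y_0)+o_{\rm P}(nw_r).$$
*Also, $\Gamma_{-1}=n{\rm E}N_0+o_{\rm P}(nw_{-1})$.*

*Proof.* (i) The chain started at $y$ is the sum of the chain started at $0$ and an independent chain without disturbances started at $y$. The mean of the latter solves $m_t=\sum_i\mu_im_{t-i}$, so $m_t\le|y|e^{-\delta t/p}$. Its state is therefore non-zero with probability at most $C|y|e^{-\delta t/p}$. Apply this to $y$ and to a starting point drawn from $\pi$.

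(ii) By (i), the covariances at lags beyond $\tau$ are $o(n^{-2})$. Hence
$${\rm Var}\sum_{t<n}f(Y_t)\lesssim nw_r\sum_{t=0}^\tau\sup_y{\rm E}_yN_t^{-r}+o(1).$$
It suffices to show that the sum over $t\le\tau$ is $o(nw_r)$. This is clear for $r=0$.

For $r\ge1$, put $s=\min(r,\vartheta)$, and choose a constant $0<\varepsilon<s$ with $\gamma(1+2\varepsilon)<1$. Lemma A.1 and summation by parts give ${\rm E}_yN_t^{-r}\lesssim(\delta+1/t)^{s-\varepsilon}$. Splitting the sum at $t=1/\delta$ bounds it by
$$C(1+\delta^{s-1-2\varepsilon}\log^2n)=O(1)+o(n\delta^s).$$
By (2.4), $\delta^s\lesssim w_r$, as required.

Finally, $Z_t-{\rm E}Z_t=\sum_{j\ge0}c_jM_{t-j}$ with $c_j\ge0$ and $\sum_jc_j=1/\delta$. So the standard deviation of $\Gamma_{-1}$ is at most $C\delta^{-1}(n/\delta)^{1/2}=o(n/\delta)$. ∎

Let $R_t$ be the largest coordinate of $Y_t$ minus the smallest. Then
$$v^\top X_t=\bar v(N_t-1)/p+v_0+O(|v_\bullet|R_t). \tag{A.4}$$

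**Lemma A.3.** *For $1\le k\le K$,*
$${\rm E}(R_0^2/N_0^k)\lesssim w_{k-1},\qquad{\rm E}\{(v^\top X_0)^2/N_0^k\}\lesssim[v]_k^2.$$

*Proof.* The second bound follows from the first, (A.4) and Lemma A.1. For the first, put $\tilde\mu_1=\mu_1+\delta$ and $\tilde\mu_i=\mu_i$ for $i\ge2$. These weights sum to one, and
$$Z_s=\sum_{i=1}^p\tilde\mu_iZ_{s-i}+\xi_s,\qquad\xi_s:=\mu_0+M_s-\delta Z_{s-1}.$$
Let $B:=\sum_{s=1}^p(\mu_0+|M_s|)$ and $\Xi:=\sum_{s=1}^p|\xi_s|$. We have $Z_s\le N_0+B$ for $0\le s\le p$. Together with (A.1), this gives, for each fixed $m$,
$$N_p\lesssim N_0+B,\qquad\Xi\le(p+1)B+p\delta N_0,\qquad{\rm E}(B^m\mid\mathcal F_0)\lesssim N_0^{m/2}. \tag{A.5}$$

If the $\xi_s$ are dropped, each of $Z_1,\dots,Z_p$ is a convex combination of the coordinates of $Y_0$, with weight at least $b$ on $Z_0$. Restoring them moves each value by at most $\Xi$. Thus
$$R_p\le(1-b)R_0+2\Xi,\qquad|v^\top(X_p-X_0)|\lesssim|v_\bullet|(R_0+\Xi). \tag{A.6}$$
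By convexity, $R_p^2\le(1-b)R_0^2+4\Xi^2/b$.

Put $U_t:=1+\sum_{i=1}^p(\tilde\mu_i+\dots+\tilde\mu_p)Z_{t+1-i}$. Then $bN_t\le U_t\le N_t$ and $U_t-U_{t-1}=\xi_t$. Choose a constant $\varepsilon>0$ with $(1-b)(1-\varepsilon)^{-k}\le1-b/2$. If $\delta>\varepsilon b/(2p)$, the claim follows from $R_0^2/N_0^k\le N_0$, so assume the contrary.

On $\{\Xi\le\varepsilon U_0\}$,
$$R_p^2/U_p^k\le(1-b/2)R_0^2/U_0^k+C\Xi^2/N_0^k.$$
On the complement, (A.5) gives $B\gtrsim N_0$, so $R_p^2/U_p^k\lesssim N_p\lesssim B^{2k}N_0^{1-2k}$. Take expectations, which are finite because $R_0^2/U_0^k\lesssim N_0$. By stationarity, (A.5) and (2.4),
$$(b/2)\,{\rm E}(R_0^2/U_0^k)\lesssim w_{k-1}+\delta^2w_{k-2}\lesssim w_{k-1}.\qquad∎$$

## Appendix B. Proof of Theorem A.1

For bounded $n$ the theorem is immediate, since $\delta$ is bounded below and the samples are uniformly tight. It therefore suffices to prove tightness along an arbitrary sequence of models with $n\to\infty$. Passing to a subsequence, we may assume that each $nw_r$ is either bounded or tends to infinity.

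Write $|v|_S^2=v^\top Sv$, and define the matrix $D_k$ by $|v|_{D_k}^2=|v|^2+n[v]_k^2$. All $O_{\rm P}$ and $o_{\rm P}$ factors below are uniform in $v$.

**Lemma B.1.** *For $1\le k\le K$, we have $|v|_{D_k}\le O_{\rm P}(1)|v|_{V_k}$.*

*Proof. Step 1.* We first show that, for real $\alpha,\alpha'$,
$${\rm E}\{(\alpha N_0+\alpha')^2/N_0^k\}\gtrsim\alpha^2w_{k-2}+\alpha'^2w_k. \tag{B.1}$$
Consider the intervals $(L^{m-1},L^m]$ with $0\le m\le\log_L(1/\delta)$. By Lemma A.1, for a large constant $L\ge4$, the $m$th interval contributes an amount $\asymp\delta^\vartheta L^{m(\vartheta-r)}$ to ${\rm E}N_0^{-r}$. Neighboring contributions are comparable, and their sum is $\asymp w_r$.

We have $|\alpha N_0+\alpha'|\ge\frac12\max(|\alpha|N_0,|\alpha'|)$ unless $|\alpha'|/2<|\alpha|N_0<2|\alpha'|$. This exceptional range meets at most two intervals. If $\delta\le L^{-2}$, there are at least three intervals, and discarding two loses only a constant factor. This gives (B.1). If $\delta>L^{-2}$, then all $w_r\asymp1$, and (B.1) follows from ${\rm P}(N_0=2)\ge b\,{\rm P}(N_0=1)\gtrsim1$.

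*Step 2.* Let $q:=\sum_{t<n}(\alpha N_t+\alpha')^2/N_t^k=\alpha^2\Gamma_{k-2}+2\alpha\alpha'\Gamma_{k-1}+\alpha'^2\Gamma_k$. We claim that
$$n(\alpha^2w_{k-2}+\alpha'^2w_k)\le O_{\rm P}(1)(\alpha^2+\alpha'^2+q).$$
If $nw_k\to\infty$, this follows from (B.1), Lemma A.2 and $w_{k-1}^2\le w_{k-2}w_k$. If $nw_k$ is bounded, then $\Gamma_k=O_{\rm P}(1)$. In that case use $\alpha^2\Gamma_{k-2}\le2q+2\alpha'^2\Gamma_k$, and the bound $nw_{k-2}\le O_{\rm P}(1)(1+\Gamma_{k-2})$ from Lemma A.2.

Take $\alpha=\bar v/p$ and $\alpha'=v_0-\alpha$. By (A.4) and Lemma A.3,
$$|v|_{D_k}^2\le O_{\rm P}(1)\big(|v|_{V_k}^2+nw_{k-1}|v_\bullet|^2\big). \tag{B.2}$$
This proves the lemma if $nw_{k-1}$ is bounded.

*Step 3.* Suppose that $nw_{k-1}\to\infty$. Iterating the autoregression gives
$$v^\top X_{t+p}={\rm E}(v^\top X_{t+p}\mid\mathcal F_t)+\sum_{j=1}^pc_j(v)M_{t+j}.$$
The linear map from $v_\bullet$ to $(c_p,\dots,c_1)$ is triangular, with unit diagonal and bounded entries. Hence $|v_\bullet|\lesssim\max_j|c_j(v)|$. Consider
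$$\Lambda_j(v):=\sum_{t=0}^{n-1-p}N_t^{-k}M_{t+j}\,v^\top X_{t+p}.$$
By the Cauchy–Schwarz inequality and (A.5),
$$|\Lambda_j(v)|\le|v|_{V_k}\Big(\sum_tN_t^{-2k}M_{t+j}^2N_{t+p}^k\Big)^{1/2}=O_{\rm P}\big(\sqrt{nw_{k-1}}\big)|v|_{V_k}.$$

Given $\mathcal F_t$, the $t$th summand has mean $c_j(v)N_t^{-k}{\rm E}(M_{t+j}^2\mid\mathcal F_t)$. Since ${\rm E}(N_{s+1}\mid\mathcal F_s)\ge bN_s$, (A.1) gives ${\rm E}(M_{t+j}^2\mid\mathcal F_t)\gtrsim N_t$. The sum of these means therefore has modulus at least $c|c_j(v)|(\Gamma_{k-1}-p)$.

After these means are subtracted, summands at distance $p$ or more are uncorrelated. By (A.5), (A.6) and Lemma A.3, the centered sum has second moment at most
$$Cn\,{\rm E}\big[N_0^{1-2k}\{(v^\top X_0)^2+|v_\bullet|^2(R_0^2+N_0+\delta^2N_0^2)\}\big]\lesssim|v|_{D_k}^2,$$
where we used $1-2k\le-k$. The centered sum is linear in $v$. Evaluating it on a $D_k$-orthonormal basis shows that it is $O_{\rm P}(1)|v|_{D_k}$ uniformly in $v$.

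These three estimates and Lemma A.2 give
$$\sqrt{nw_{k-1}}\,|v_\bullet|\le O_{\rm P}(1)|v|_{V_k}+o_{\rm P}(1)|v|_{D_k}.$$
Substitution in (B.2) completes the proof. ∎

**The cumulant terms.** We show by induction on $k$ that $|\hat\kappa_k-\kappa_k|_{V_k}=O_{\rm P}(1)$, where $\kappa_k=\kappa_k(F)$. Put
$$x_{j,t}:=N_t^{-j/2}X_t,\qquad u_{j,t}:=(\hat\kappa_j-\kappa_j)^\top x_{j,t},\qquad m_t:=N_t^{-1/2}M_{t+1}.$$
Lemma A.3 gives
$${\rm E}\sum_{t<n}|x_{j,t}|^2_{D_j^{-1}}\lesssim1. \tag{B.3}$$

Let $\zeta_t:=N_t^{-k/2}H_k(Z_{t+1};\kappa_1^\top X_t,\dots,\kappa_k^\top X_t)$. Let $\zeta_t+r_t$ be the same expression with $\hat\kappa_j$ in place of $\kappa_j$ for $j<k$. The generating function shows that, for $s>0$,
$$H_k(z;c_1,\dots,c_k)=s^kH_k\big((z-c_1)/s;0,c_2/s^2,\dots,c_k/s^k\big).$$
Thus $\zeta_t$ is a fixed polynomial of degree $k$ in $m_t$ and the bounded numbers $\kappa_j^\top x_{j,t}$, $2\le j\le k$. Given $\mathcal F_t$, it has mean zero and, by (A.1), bounded variance. Passing to $\zeta_t+r_t$ shifts these arguments by $-u_{1,t},u_{2,t},\dots,u_{k-1,t},0$. For $k=1$ we simply have $r_t=0$.

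The normal equation is
$$V_k(\hat\kappa_k-\kappa_k)=\sum_tx_{k,t}(\zeta_t+r_t)-\kappa_k.$$
By the Cauchy–Schwarz inequality,
$$|\hat\kappa_k-\kappa_k|_{V_k}\le\Big|\sum_tx_{k,t}\zeta_t\Big|_{V_k^{-1}}+\Big(\sum_tr_t^2\Big)^{1/2}+|\kappa_k|.$$
The first term is $O_{\rm P}(1)$ by Lemma B.1, martingale orthogonality and (B.3).

For $j<k$, the induction hypothesis gives $\max_tu_{j,t}^2\le\sum_tu_{j,t}^2=O_{\rm P}(1)$. With Lemma B.1 it also gives $|u_{j,t}|\le O_{\rm P}(1)|x_{j,t}|_{D_j^{-1}}$, uniformly in $t$. The mean value theorem now yields
$$\sum_tr_t^2\le O_{\rm P}(1)\sum_{j<k}\sum_t(1+|m_t|)^{2k}|x_{j,t}|^2_{D_j^{-1}}.$$
This is $O_{\rm P}(1)$ by (A.1) and (B.3), which closes the induction.

**The terms from small counts.** The chain can follow $e_0\to e_1\to\dots\to e_p$, each step having probability at least $b^2$. By Lemma A.1, $\pi(e_i)\asymp\delta^\vartheta$. Lemma A.2 with $r=K$ and $f=2^{-K}1_{\{e_i\}}$ gives
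$$1+n\delta^\vartheta\le O_{\rm P}(1)(1+\nu_i), \tag{B.4}$$
the case of bounded $n\delta^\vartheta$ being trivial.

For each $j$, the variable $\nu_i\{\hat\Pi_i(j)-\Pi_{e_i}(j)\}$ is a sum of martingale differences. Its variance is at most $n\pi(e_i)\Pi_{e_i}(j)\lesssim n\delta^\vartheta e^{-aj}$. Therefore
$${\rm E}\big(\nu_i\|\hat\Pi_i-\Pi_{e_i}\|_*\big)\lesssim(n\delta^\vartheta)^{1/2}.$$
With (B.4), this gives $\nu_i\|\hat\Pi_i-\Pi_{e_i}\|_*^2=O_{\rm P}(1)$. We have proved that $Q_n(F)=O_{\rm P}(1)$.

**Deconvolution.** We claim that, for all $F,F'\in\mathcal D^{p+1}$,
$$d(F,F')\lesssim\sum_{i=0}^p\|\Pi_{e_i}-\Pi'_{e_i}\|_*. \tag{B.5}$$
Let $f_i$ and $\tilde f_i$ be the generating functions of $F_i$ and $F'_i$. The function $f_0$ has finitely many zeros in $|z|\le e^{a/4}$. Hence
$$\max_{e^{a/8}\le R\le e^{a/4}}\ \min_{|z|=R}|f_0(z)|>0.$$
This quantity is continuous in $F_0$ for $\|\cdot\|_*$, so it is bounded below on the compact set $\mathcal D$. On a maximizing circle, the identity
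$$(f_i-\tilde f_i)f_0=(f_if_0-\tilde f_i\tilde f_0)+\tilde f_i(\tilde f_0-f_0)$$
bounds $|f_i-\tilde f_i|$ by a constant times the right side of (B.5). Cauchy's estimate bounds $|F_i(j)-F'_i(j)|$ by $e^{-aj/8}$ times the same quantity. Summing over $j$, and using $\Pi_{e_0}=F_0$, proves (B.5).

Lemma B.1, (B.4), (B.5) and the triangle inequality now give, uniformly in $F'$,
$$n\rho(F,F')^2\le O_{\rm P}(1)\{1+Q_n(F)+Q_n(F')\}.$$
This completes the proof of Theorem A.1. ∎

## Appendix C. Proof of Theorem A.2

Write $\Delta_k:=\kappa_k(F')-\kappa_k(F)$ and
$$h(y):=\frac12\sum_j\big\{\Pi_y(j)^{1/2}-\Pi'_y(j)^{1/2}\big\}^2\le1.$$
The next lemma is proved by Cramér's method of exponential tilting; see Petrov (1975).

**Lemma C.1.** *With $X=(y^\top,1)^\top$ and $N=1+\sum_iy_i$,*
$$h(y)\lesssim\varepsilon^2:=\sum_{k=1}^K\frac{(\Delta_k^\top X)^2}{N^k}+\frac{\eta^2}{N^{K-1}}.$$

*Proof.* We drop the subscript $y$. First,
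$$\{\Pi(j)^{1/2}-\Pi'(j)^{1/2}\}^2\le(N\eta)^2\{\Pi(j)+\Pi'(j)\}. \tag{C.1}$$
This is trivial if $N\eta\ge1$. Otherwise $e^{-N\eta}\Pi\le\Pi'\le e^{N\eta}\Pi$, because both laws are convolutions of $N$ factors, and (C.1) follows. By (C.1) and $h\le1$, we may assume that $N$ exceeds a large constant and that $\varepsilon$ is below a small constant.

Let $m$ and $s^2\asymp N$ be the mean and variance of $\Pi$. Let $g_i,\tilde g_i,g,\tilde g$ be the moment generating functions of $F_i,F'_i,\Pi,\Pi'$. We have $|g_i(u)-\tilde g_i(u)|\lesssim\eta$ for ${\rm Re}\,u\le a$. On a fixed disc around zero, $\log g_i$ and $\log\tilde g_i$ are analytic and bounded, and differ by $O(\eta)$.

For complex $|\zeta|\le2N^{1/7}$, Taylor's theorem gives
$$\log g(\zeta/s)=m\zeta/s+\zeta^2/2+O(N^{-1/14}). \tag{C.2}$$
Put $\Psi(\zeta):=\log\tilde g(\zeta/s)-\log g(\zeta/s)$. Expanding to order $K$ and to order two, respectively, we get
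$$|\Psi(\zeta)|\lesssim\varepsilon(1+|\zeta|)^{K+1},\qquad|\Psi(\zeta)|\le C\varepsilon|\zeta|^2+C\le|\zeta|^2/12+C. \tag{C.3}$$

Let $j=m+sx$ be an integer with $|x|\le N^{1/8}$. With $\zeta=x+{\rm i}\omega$, Fourier inversion gives
$$\Pi(j)=\frac1{2\pi s}\int_{-\pi s}^{\pi s}g(\zeta/s)e^{-j\zeta/s}\,d\omega,$$
and likewise for $\Pi'$ with $\tilde g$.

For $|\omega|\le N^{1/7}$, the integrand equals $e^{-|\zeta|^2/2}\{1+O(N^{-1/14})\}$ by (C.2). By (C.3) and $|e^z-1|\le|z|e^{|z|}$, the two integrands differ there by $O(\varepsilon e^{-|\zeta|^2/3})$.

For $|\omega|>N^{1/7}$, we use the fact that the tilted distributions keep mass at least $b/2$ at 0 and at 1. This gives $|g_i(\zeta/s)|\le g_i(x/s)e^{-c\omega^2/s^2}$, and likewise for $\tilde g_i$. Both integrands are $O(1)$ at $\omega=0$, so both are $O(e^{-cN^{2/7}})$ on this range.

Their difference on this range is $O(N\eta e^{-cN^{2/7}})$. This is clear if $N\eta\ge1$. Otherwise, replace the $N$ factors one at a time, using $|g_i-\tilde g_i|\lesssim\eta$ and $\tilde g_i(x/s)\le e^\eta g_i(x/s)$.

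Since $x^2\le N^{1/4}=o(N^{2/7})$ and $\eta\le\varepsilon N^{(K-1)/2}$, we conclude that
$$\Pi(j)\gtrsim s^{-1}e^{-x^2/2},\qquad|\Pi'(j)-\Pi(j)|\lesssim\varepsilon s^{-1}e^{-x^2/3}.$$
These values of $j$ contribute to $h$ at most
$$\sum\frac{\{\Pi'(j)-\Pi(j)\}^2}{\Pi(j)}\lesssim\varepsilon^2s^{-1}\sum e^{-x^2/6}\lesssim\varepsilon^2.$$

Finally, apply Chernoff's bound with (C.2) and (C.3) at $\zeta=\pm N^{1/8}$. Both laws give mass $O(e^{-N^{1/4}/3})$ to the remaining $j$. By (C.1), their contribution is $O(N^2\eta^2e^{-N^{1/4}/3})=O(\varepsilon^2)$. ∎

From now on, expectations are under $F=F^n$, and $F'=F'^n$. Lemmas A.1, A.3 and C.1 and (2.4) give
$$\bar h:={\rm E}h(Y_0)\lesssim\rho_+(F,F')^2. \tag{C.4}$$

**From transitions to paths.** Let $P$ and $P'$ be the laws of $\ell$ steps of the two chains started at the same $y$. Put $J(y):={\rm E}_y\sum_{t<\ell}h(Y_t)$. Then
$${\rm TV}(P,P')\le4J(y)^{1/3}. \tag{C.5}$$
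This is a weak form of the Hellinger process inequalities in Jacod and Shiryaev (2003, Chapter V). We include a proof.

Fix $z\in(0,1)$. Let $P''$ use $\Pi'$ for the step out of time $t$ if $\sum_{s\le t}h(Y_s)\le z$, and use $\Pi$ otherwise. Normalize the geometric mean of the kernels of $P$ and $P''$ at each step. The Hellinger affinity of $P$ and $P''$ is then an expectation of $\prod_t\{1-h(Y_t)\}$, the product being over the steps that use $\Pi'$. This product is at least $1-z$, so ${\rm TV}(P,P'')\le\sqrt{2z}$.

The laws $P''$ and $P'$ agree on paths with $\sum_{t<\ell}h(Y_t)\le z$. The other paths have $P''$-probability at most $J(y)/z+\sqrt{2z}$. Hence ${\rm TV}(P,P')\le2\sqrt{2z}+J(y)/z$. Take $z=J(y)^{2/3}$ if $0<J(y)<1$, and let $z\to0$ if $J(y)=0$. For $J(y)\ge1$ the bound is trivial.

**The initial distribution.** Start both chains from the same $Y_0\sim\pi$, and run them for $2n$ steps. The first chain is stationary. By Lemma A.2(i), the law of the second at time $n$ is within $Cn^\gamma\exp(-n^{1-\gamma}/p)$ of its own stationary law. By looking only at times $n,\dots,2n$, we see that ${\rm TV}_n$ is at most the distance between these two path laws plus $o(1)$. If $n\rho_+^2\to0$, then (C.4), (C.5) and Jensen's inequality give ${\rm TV}_n\to0$.

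**Bounded information.** Now suppose that $n\rho_+^2$ is bounded. By (C.4), there is a fixed integer $m$ such that $\ell:=\lceil2n/m\rceil$ satisfies $\ell\bar h\le2^{-10}$ for large $n$. We have $J(y)\le\ell\bar h+J_0(y)$, where
$$J_0(y):=\sum_{t<\tau}{\rm E}_yh(Y_t)+\sum_{\tau\le t<\ell}{\rm mix}_t(y).$$
Since $\tau=o(n)$, Lemma A.2(i) gives ${\rm E}J_0(Y_0)\le\tau\bar h+o(1)\to0$. Outside a set of $\pi$-measure $o(1)$, we therefore have $J(y)\le2^{-9}$, and (C.5) gives ${\rm TV}(P,P')\le1/2$.

Couple the chains over $m$ successive blocks of length $\ell$. Use a maximal coupling on each block as long as they have agreed so far, and run them independently afterwards. Let $q_l$ be the probability that they agree through $l$ blocks. The first chain is stationary, so $q_{l+1}\ge\{q_l-o(1)\}/2$. Hence $q_m\ge2^{-m}-o(1)$, and $\limsup_n{\rm TV}_n\le1-2^{-m}$. ∎

## References

Al-Osh, M. A. and Alzaid, A. A. (1987). First-order integer-valued autoregressive (INAR(1)) process. *J. Time Ser. Anal.* **8**, 261–275.

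Aly, E.-E. A. A. and Bouzar, N. (2019). Expectation thinning operators based on linear fractional probability generating functions. arXiv:1709.03129.

Anne, G., Lu, Y., Yu, X. and Zhou, X. (2026). Near-unit-root theory for affine processes. arXiv:2605.27859.

Barczy, M., Ispány, M. and Pap, G. (2011). Asymptotic behavior of unstable INAR(p) processes. *Stochastic Process. Appl.* **121**, 583–608.

Braunsteins, P., Hautphenne, S. and Kerlidis, J. (2025). Existence and non-existence of consistent estimators in supercritical controlled branching processes. arXiv:2504.03389.

Drost, F. C., van den Akker, R. and Werker, B. J. M. (2009). Efficient estimation of auto-regression parameters and innovation distributions for semiparametric integer-valued AR(p) models. *J. R. Stat. Soc. B* **71**, 467–485.

Faymonville, M., Jentsch, C. and Weiß, C. H. (2024). Semi-parametric goodness-of-fit testing for INAR models. arXiv:2402.17425.

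Goto, Y. and Fujimori, K. (2023). A test for counting sequences of integer-valued autoregressive models. arXiv:2307.10276.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Latour, A. (1997). The multivariate GINAR(p) process. *Adv. Appl. Probab.* **29**, 228–248.

Li, D. and Zhang, M. (2020). Harmonic moments and large deviations for a critical Galton–Watson process with immigration. arXiv:2004.08748.

Lockhart, R. (1982). On the non-existence of consistent estimates in Galton–Watson processes. *J. Appl. Probab.* **19**, 842–846.

Lu, Y. and Ispány, M. (2026). Consistent intercept estimation and inference for unit-root INAR(2) processes. arXiv:2609.23339.

McKenzie, E. (1985). Some simple models for discrete variate time series. *Water Resources Bulletin* **21**, 645–650.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

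Phillips, P. C. B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. *J. Econometrics* **136**, 115–130.

Wei, C. Z. and Winnicki, J. (1990). Estimation of the means in the branching process with immigration. *Ann. Statist.* **18**, 1757–1773.

Winnicki, J. (1991). Estimation of the variances in the branching process with immigration. *Probab. Theory Related Fields* **88**, 77–106.
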